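# Sufficiency up to a constant factor for location mixtures in classification problem

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider the problem of assigning an observed vector $X\in\mathbf R^d$ to one of several populations. Suppose that each population is a finite mixture of shifted copies of one noise vector $Z$, and that all the shifts (the *centres*) lie in a linear subspace $H$ of dimension $k<d$. A common first step is to replace $X$ by *Fisher's projection*, its projection onto $H$ in the Mahalanobis metric of $Z$. For Gaussian $Z$ nothing is lost, which is the basis of the discriminant space of Rudzkis and Radavičius (1999).

The classical converse results concern exact sufficiency. Radavičius (2001) showed that a mixture of elliptical distributions with a common continuous generator has a non-trivial linear sufficient reduction only if it is Gaussian. He restored sufficiency by adding one nonlinear coordinate, the distance to the subspace. Bura and Forzani (2015) reached a similar conclusion in regression. Eberl (1983) characterized normality in location models by sufficiency of a linear equivariant statistic.

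These results leave open the possibility that the projection always keeps, say, 99% of the information about the population. For practical purposes this would be as good as sufficiency. In the paper it is shown that such a guarantee, *with any positive constant*, already forces normality, and that ellipticity is not needed for this.

We call the least fraction of Shannon information that a statistic keeps, over all pairs of populations with centres in $H$, its *efficiency*. For a noise $Z$ with a density we prove the following.

* If $Z$ is not Gaussian, then for almost every $H$ every linear statistic of rank at most $k$ has efficiency zero (Theorem 2). No symmetry, smoothness or moment condition is imposed. This is the main result.
* If $Z$ has all exponential moments, then every shift-equivariant statistic with values in $H$, linear or not, has efficiency 0 or 1 (Theorem 1).
* If $Z$ is not Gaussian and $\mathbf E\exp(|Z|^{1+\delta})<\infty$ for some $\delta>0$, then for almost every $H$ Fisher's projection can raise the sample size needed to tell two populations apart from $n$ to $n^{2-o(1)}$ (Theorem 3). The exponent 2 is best possible (Theorem 5).
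* For non-Gaussian elliptical $Z$, every equivariant statistic has efficiency zero for every $H$. If some exponential moment is infinite, so does every linear statistic of rank less than $d$ (Theorem 4).

These are worst-case statements about relative loss. The number of components and the size of the centres are not bounded in advance, and the absolute loss may be small.

## 2. Efficiency definition

Throughout, $1\le k<d$, $\dim H=k$, and $Z$ has a density $f$. The orthogonal projection of $x$ onto a subspace $V$ is denoted by $x_V$. The product $x\cdot y$ is extended bilinearly to complex vectors. "Almost every $H$" refers to the rotation-invariant probability on $k$-dimensional subspaces. A random vector $Y$ is *light-tailed* if $\mathbf Ee^{t|Y|}<\infty$ for all $t>0$.

DEFINITION 1. An *$H$-model* is a pair $(\nu,X)$ with $X=S+Z$, where $(\nu,S)$ is independent of $Z$, the population number $\nu$ is uniform on $\{1,2\}$, and $S$ takes finitely many values in $H$.

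DEFINITION 2. The *efficiency* of a statistic $T$ is
$$\operatorname{eff}_H(T)=\inf\frac{I(\nu;T(X))}{I(\nu;X)}\in[0,1],$$
where $I$ is mutual information and the infimum is over all $H$-models with $I(\nu;X)>0$.

Allowing more populations or unequal priors can only decrease the infimum. The definition is a version of the relative expansion coefficient of two channels studied by Belzig *et al.* (2024). They prove a zero–one law of a different kind, for finite-dimensional quantum channels with unrestricted inputs.

All statistics below carry absolutely continuous measures to absolutely continuous ones (a linear map is regarded as a map onto its range). For a measure $\mu$ on $H$, let $\mu^T$ be the density of the image of $(\mu*f)(x)\,dx$ under $T$. For a $\sigma$-finite $\mu\ge0$ and a finite complex measure $\sigma$ with $|\sigma|\le \text{const}\cdot\mu$, put
$$J_T(\sigma,\mu)=\int\frac{|\sigma^T|^2}{\mu^T},\qquad J(\sigma,\mu)=\int\frac{|\sigma*f|^2}{\mu*f},$$
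with $0/0=0$.

An $H$-model is described by a finitely supported probability $\mu$ and a real $\sigma$ with $|\sigma|\le\mu$ and $\sigma(H)=0$. The centres of the two populations then have the laws $\mu\pm\sigma$, and
$$I(\nu;T(X))=\int\phi(\sigma^T/\mu^T)\,\mu^T,\qquad \phi(t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}.\tag{1}$$
In particular, $J_T/2\le I(\nu;T(X))\le J_T$.

Let $r_n(T)$ be the least probability of error in determining $\nu$ from $n$ independent values of $T(X)$ drawn from population $\nu$. We write $r_n$ when $X$ itself is observed. The Bhattacharyya coefficient $B=\int\{(\mu^T)^2-(\sigma^T)^2\}^{1/2}$ lies in $[1-J_T,\,1-J_T/2]$, and the standard bounds give $1-\sqrt{1-B^{2n}}\le2r_n(T)\le B^n$. Hence, for models depending on $n\to\infty$,
$$r_n(T)\to0\iff nJ_T\to\infty,\qquad nJ_T\to0\ \Longrightarrow\ r_n(T)\to\tfrac12.\tag{2}$$

The first lemma is the usual passage from information to $\chi^2$-divergence (cf. Makur and Polyanskiy (2018), Theorem 1).

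**Lemma 1.** *For all $\sigma,\mu$ for which $J$ is defined above, $J_T(\sigma,\mu)\ge\operatorname{eff}_H(T)\,J(\sigma,\mu)$.*

*Proof.* For an $H$-model, apply Definition 2 and (1) to $(\varepsilon\sigma,\mu)$ and let $\varepsilon\to0$. Adding $t\mu$ to $\sigma$ adds $t^2$ to both $J_T$ and $J$. By homogeneity, the inequality therefore holds for all finitely supported real pairs.

Next let $\mu$ be finite, $\sigma$ real and $|\sigma|\le\mu$. Let $\sigma_n,\mu_n$ be their images under finite-valued maps of $H$ that converge pointwise to the identity. Translation is continuous in $L^1$, so $\sigma_n*f\to\sigma*f$ and $\mu_n*f\to\mu*f$ in $L^1$. Since $x^2/y$ is Lipschitz on $\{|x|\le y\}$,
$$J_T(\sigma_n,\mu_n)\to J_T(\sigma,\mu),\qquad J(\sigma_n,\mu_n)\to J(\sigma,\mu).\tag{3}$$
A complex $\sigma$ is split into its real and imaginary parts. For infinite $\mu$, take finite measures increasing to $\mu$, each dominating a positive multiple of $|\sigma|$, and use dominated convergence. $\square$

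The second lemma says that if a mixture masks the population $Z$ after an efficient reduction, it must put mass near $Z$ before the reduction.

**Lemma 2.** *If $\operatorname{eff}_H(T)>0$, there are $R,C\in(0,\infty)$ such that, for every $\sigma$-finite measure $\rho\ge0$ on $H$,*
$$\operatorname*{ess\,inf}_{|u|\le R}\rho^T(u)\le C\int_{|z|\le R}(\rho*f)(z)\,dz.$$

*Proof.* Let $c=\operatorname{eff}_H(T)$ and let $F$ be the density of $T(Z)$. Choose $R$ so that
$$\mathbf P\{|Z|\le R\}\ge\tfrac12,\qquad \mathbf P\{|T(Z)|>R\ \text{ or }\ F(T(Z))>R\}\le c/16.$$
Suppose that $\rho^T\ge p>0$ a.e. on $\{|u|\le R\}$, and denote the integral in the statement by $m$. Take $\sigma=\delta_0$ and $\mu=\delta_0+t\rho$, where $t=16R/(cp)$. Then
$$J_T=\mathbf E\,\frac{F}{F+t\rho^T}(T(Z))\le\frac c{16}+\frac R{tp}=\frac c8.$$
The Cauchy–Schwarz inequality on $\{|z|\le R\}$ gives $J\ge1/(4(1+tm))$. By Lemma 1, $tm\ge1$, that is, $p\le16Rm/c$. $\square$

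DEFINITION 3. A Borel map $T:\mathbf R^d\to H$ is *equivariant* if $T(x+s)=T(x)+s$ for all $x\in\mathbf R^d$, $s\in H$.

Equivalently, $T(x)=x_H+g(x-x_H)$ for a Borel map $g:H^\perp\to H$. Every linear projection onto $H$ is equivariant. For an equivariant $T$ we write
$$U=T(Z),\qquad W=Z-Z_H.$$
Observing $X$ is the same as observing $(S+U,W)$, and $Z-U=W-g(W)$ is a function of $W$.

Let $F$ be the density of $U$ on $H$. For Borel $A\subset H^\perp$, let $F_A$ be the density of $\mathbf P\{U\in\cdot\,,W\in A\}$. The Cauchy–Schwarz inequality in the variable $W$ gives the second of the relations
$$J_T(\sigma,\mu)=\int_H\frac{|\sigma*F|^2}{\mu*F},\qquad J(\sigma,\mu)\ge\int_H\frac{|\sigma*F_A|^2}{\mu*F_A}.\tag{4}$$

**Lemma 3.** *If $T$ is equivariant and $\operatorname{eff}_H(T)>0$, there is an integer $L$ such that*
$$\mathbf P\{|U-x|\le r\}\le L\,\mathbf P\{|Z-x|\le r+L\}\qquad\forall x\in H,\ r>0.\tag{5}$$

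*Proof.* In Lemma 2 let $\rho$ be Lebesgue measure on $\{s\in H:|s+x|\le r+R\}$. For $|u|\le R$,
$$\rho^T(u)=\mathbf P\{|u-U+x|\le r+R\}\ge\mathbf P\{|U-x|\le r\}.$$
The integral in Lemma 2 equals $\mathbf E\,\rho\{s:|s+Z|\le R\}$. This is at most $(2R)^k\,\mathbf P\{|Z-x|\le r+2R\}$. $\square$

## 3. Characterization of Gaussian mixtures

We begin with a zero–one law for a single subspace.

**Theorem 1.** *Let $T$ be equivariant, and let either $Z$ or $U=T(Z)$ be light-tailed. Then $\operatorname{eff}_H(T)=1$ if $U$ and $W$ are independent, and $\operatorname{eff}_H(T)=0$ otherwise.*

*Proof.* If $U$ and $W$ are independent, then $W$ is independent of $(\nu,S+U)$, and no information is lost.

Suppose that $c=\operatorname{eff}_H(T)>0$. By (5), $U$ is light-tailed in either case. Fix a Borel set $A\subset H^\perp$. The functions
$$M_U(\zeta)=\mathbf Ee^{\zeta\cdot U},\qquad M_A(\zeta)=\mathbf E\big[e^{\zeta\cdot U};\,W\in A\big]$$
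are entire on $H+iH$.

Fix $\lambda\in H$ and a continuous, compactly supported $\tau:H\to\mathbf C$. Put
$$\mu(ds)=e^{-2\lambda\cdot s}ds,\qquad\sigma(ds)=e^{-\lambda\cdot s}\tau(s)\,ds.$$
Then $(\mu*F_A)(u)\le(\mu*F)(u)=e^{-2\lambda\cdot u}M_U(2\lambda)$. Lemma 1 and (4) yield
$$c\int\big|e^{\lambda\cdot u}(\sigma*F_A)(u)\big|^2du\le\int\big|e^{\lambda\cdot u}(\sigma*F)(u)\big|^2du.$$
The function $e^{\lambda\cdot u}(\sigma*F)(u)$ is the convolution of $\tau$ with $e^{\lambda\cdot u}F(u)$, and likewise for $F_A$. By Plancherel's theorem,
$$\int_H|\hat\tau(t)|^2\Big(|M_U(\lambda+it)|^2-c\,|M_A(\lambda+it)|^2\Big)dt\ge0.$$
The bracket is bounded and continuous in $t$, and the functions $\hat\tau$ are dense in $L^2$. So the bracket is nonnegative. Since $\lambda$ is arbitrary,
$$c\,|M_A(\zeta)|^2\le|M_U(\zeta)|^2\qquad\forall\zeta\in H+iH.$$
By Riemann's extension theorem, $M_A/M_U$ extends to a bounded entire function. By Liouville's theorem it is constant. Hence $M_A=\mathbf P\{W\in A\}M_U$ for every $A$, which means that $U$ and $W$ are independent. $\square$

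REMARK 1. Exponential tails are not enough. Let $F(x)=e^{-|x|}/2$ and
$$f(x,y)=\tfrac12\Big(F(x)+\tfrac14\operatorname{sgn}(y)\big(F(x-1)-F(x)\big)\Big),\qquad|y|\le1.$$
Take the first axis as $H$ and $T(x,y)=x$, so that $U$ has the density $F$. We have $f(x,y)\ge F(x)/4\ge F(x-1)/(4e)$ for $|y|\le 1$, which gives $J\le CJ_T$. But the likelihood ratio of two shifts of $f$ depends on $y$. Thus $0<\operatorname{eff}_H(T)<1$.

Such examples can occur only for a null set of subspaces, as the main theorem shows.

**Theorem 2.** *Let $Z$ have an arbitrary density on $\mathbf R^d$, and let $1\le k<d$.*

*(i) If $Z$ is Gaussian, Fisher's projection has efficiency 1 for every $H$.*

*(ii) If $Z$ is not Gaussian, then for almost every $k$-dimensional $H$,*
$$\operatorname{eff}_H(T)=0\quad\text{for all linear maps }T\text{ of rank at most }k.$$

*Proof.* Part (i) follows from Theorem 1, since $U$ and $W$ are uncorrelated.

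We turn to (ii). If $T$ is not injective on $H$, two populations whose centres differ by a nonzero vector of $H\cap\ker T$ show that $\operatorname{eff}_H(T)=0$. Otherwise $T$ is a one-to-one function of the projection onto $H$ along $\ker T$. So assume that the subspaces $H$ that admit a projection $\Pi_H$ onto $H$ of positive efficiency form a set of positive outer measure. We show that $Z$ is Gaussian.

*Step 1. Choice of subspaces.* For some integer $L$, the set $\mathcal E$ of those $H$ for which $\|\Pi_H\|\le L$ and (5) holds with $U=\Pi_HZ$ has positive outer measure. Apply the Lebesgue density theorem to measurable hulls of the sets $\{H\in\mathcal E:\Pi_H\in O\}$, where $O$ runs through a countable base of the space of matrices. After a null set is removed from $\mathcal E$, each $H\in\mathcal E$ is a point of outer density one of
$$\{H'\in\mathcal E:\ \|\Pi_{H'}-\Pi_H\|\le\delta\}$$
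for every $\delta>0$.

Fix $H\in\mathcal E$ and write $\Pi=\Pi_H$, $N=\ker\Pi$. The subspaces near $H$ are the graphs $H_A=\{x+Ax:x\in H\}$ of linear maps $A:H\to N$. A set of density one at the origin cannot miss balls whose radii are comparable with their distance from the origin, once this distance is small. Hence the following holds.

(\*) *Given $\delta,D>0$, there is $t_0$ such that for all $t\ge t_0$ and all linear $B:H\to N$ with $\|B\|\le D$, some $A$ satisfies*
$$\|tA-B\|\le\delta,\qquad H_A\in\mathcal E,\qquad\|\Pi_{H_A}-\Pi\|\le\delta.$$

*Step 2. The vector $\Pi Z$ is light-tailed.* Put $L_1=(L+1)^2$, $L_2=LL_1$, and
$$p(x,r)=\mathbf P\{|\Pi Z-x|\le r\},\qquad x\in H.$$
Fix an integer $n$ and points $y_1,\dots,y_n\in N$ at mutual distances greater than $2L_1+2$. Let $D=1+\max|y_j|$ and $\delta=1/D$.

Take $x\in H$ with $t=|x|\ge t_0$. Apply (\*) to maps $B_j$ of norm $|y_j|$ with $B_j(x/t)=y_j$. We obtain maps $A_j$, subspaces $H_j=H_{A_j}\in\mathcal E$ with projections $\Pi_j$, and points $x_j=x+A_jx\in H_j$ such that
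$$\Pi x_j=x,\qquad|x_j-x-y_j|\le1,\qquad|\Pi_jx-x_j|=|(\Pi_j-\Pi)(x-x_j)|\le1.$$
Now use (5) first for $H$ and then for $H_j$:
$$p(x,1)\le L\,\mathbf P\{|Z-x|\le L+1\}\le L\,\mathbf P\{|\Pi_jZ-x_j|\le L(L+1)+1\}\le L^2\,\mathbf P\{|Z-x_j|\le L_1\}.$$
The $n$ balls $\{|z-x_j|\le L_1\}$ are disjoint, and $\Pi$ maps each of them into the ball of radius $L_2$ about $x$. Summing over $j$ gives
$$n\,p(x,1)\le L^2p(x,L_2).$$
Let $m(t)=\sup_{|x|\ge t}p(x,1)$. Covering the ball of radius $L_2$ by unit balls centred in it, we get
$$m(t)\le\frac Cn\,m(t-L_2)\qquad\text{for all } t\ge t_0(n),$$
where $C$ and $L_2$ do not depend on $n$. Thus $m$ decays faster than every exponential, and $\Pi Z$ is light-tailed.

By Theorem 1, $\Pi_HZ$ and $Z-\Pi_HZ$ are independent for every $H\in\mathcal E$.

*Step 3. The vector $\Pi Z$ is Gaussian.* We use the finite difference method of the Darmois–Skitovich theorem (see Kagan *et al.* (1973)). Near the origin, let $\Lambda$ and $\Lambda_1$ be the logarithms of the characteristic functions of $Z$ and $\Pi Z$. Write $\Delta_\alpha\Lambda=\Lambda(\cdot+\alpha)-\Lambda$; all increments below are small.

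The function $\Lambda_1$ is invariant under shifts from $H^\perp$. By independence, $\Lambda-\Lambda_1$ is invariant under shifts from $N^\perp$. The same decomposition for another $H'\in\mathcal E$, with $N'=\ker\Pi_{H'}$, gives $\Delta_\alpha\Delta_\beta\Lambda=0$ for $\alpha\in N'^\perp$, $\beta\in H'^\perp$. Therefore
$$\Delta_\alpha\Delta_\beta\Delta_\gamma\Lambda_1=0,\qquad\alpha\in N'^\perp,\ \beta\in H'^\perp,\ \gamma\in N^\perp.\tag{6}$$
Only $\alpha_H,\beta_H,\gamma_H$ matter in (6). For any subspace $V$, the orthogonal projection of $V^\perp$ onto $H$ is the orthogonal complement of $H\cap V$ in $H$.

Take a unit vector $y\in N$ and an orthonormal basis $v_1,\dots,v_k$ of $H$. Apply (\*) to $B_jx=(v_j\cdot x)y$ with $\delta<k^{-1/2}$. The resulting maps $A_j$ have no common nonzero null vector, so $\bigcap_j(H\cap H_j)=\{0\}$. Also $H\cap\ker\Pi_j=\{0\}$, because $\|\Pi_j-\Pi\|<1$.

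Hence, in (6) with $H'=H_j$, the vectors $\alpha_H,\gamma_H$ are arbitrary in $H$, and the vectors $\beta_H$ obtained for $j=1,\dots,k$ span $H$. So all third differences of the continuous function $\Lambda_1$ vanish near the origin. It is there a polynomial of degree at most two, and $\Pi Z$ is Gaussian. It is nondegenerate on $H$, since $Z$ has a density.

*Step 4. The vector $Z$ is Gaussian.* For $H\in\mathcal E$, the density $f(x)$ is the product of a Gaussian density in $\Pi_Hx$ and a function of $x-\Pi_Hx$. Thus for each $v\in H$ we have $\partial_vf=l_vf$ in the sense of distributions, with an affine function $l_v$.

The vectors $v$ with this property form a linear subspace. It contains a non-null family of subspaces $H$, so it equals $\mathbf R^d$. Hence $\nabla f=(b-Qx)f$ for a vector $b$ and a matrix $Q$. Equality of mixed derivatives makes $Q$ symmetric. Then $f(x)\exp(x\cdot Qx/2-b\cdot x)$ has zero gradient, and $f$ is Gaussian. $\square$

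REMARK 2. "Almost every" cannot be omitted: if the coordinates of $Z$ are independent, the orthogonal projection onto a coordinate subspace $H$ has efficiency 1. Nor can "linear" be replaced by "equivariant" without a further assumption. If the coordinates are independent standard exponential variables and $H$ is spanned by a vector $v$ with positive entries, then $T(x)=v\min_i(x_i/v_i)$ is sufficient.

## 4. Loss in the sample size

Under a tail condition, nonlinear statistics do not help either, and the loss can be quantified. Real zeros of the characteristic function are a familiar obstacle in deconvolution (see, e.g., Belomestny and Goldenshluger (2019)). Here we use complex zeros. They exist by the following consequence of the theorems of Hadamard and Marcinkiewicz (see Lukacs (1970)):

(HM) *A random variable whose moment generating function is entire, of finite order and without zeros is Gaussian, possibly degenerate.*

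**Theorem 3.** *Let $Z$ be non-Gaussian, with a density and with $\mathbf E\exp(|Z|^{1+\delta})<\infty$ for some $\delta>0$. Then the following holds for almost every $H$.*

*(i) Every equivariant statistic has efficiency zero.*

*(ii) Let $\Pi$ be Fisher's projection and $0<\eta<1$. There is a sequence of $H$-models, the $n$th having centres of norm $O(\log n)$, for which*
$$r_n\to0,\qquad r_{\lceil n^{2-\eta}\rceil}(\Pi)\to\tfrac12.$$

*Proof.* After a linear change of variables and a decrease of $\delta$, we may assume that $\operatorname{cov}(Z,Z)=I_d$. Then $\Pi x=x_H$. By Young's inequality, $M(\xi)=\mathbf Ee^{\xi\cdot Z}$ is an entire function of finite order on $\mathbf C^d$.

*Step 1. Generic directions.* We claim that for almost every $H$ and almost every unit vector $v\in H$, the variable $v\cdot Z$ is not Gaussian and
$$\forall z\in\mathbf C\quad\exists\beta\in H^\perp:\quad M(zv+i\beta)\ne0.\tag{7}$$
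The exceptional pairs $(v,H)$ form an $F_\sigma$ set. By Fubini's theorem we may therefore choose $v$ first and then $H\ni v$.

Some cumulant of $v\cdot Z$ of order at least three is a nonzero homogeneous polynomial in $v$. So $v\cdot Z$ is non-Gaussian for almost every $v$.

The zero set of $M$ has countably many irreducible components, so it contains at most countably many complex hyperplanes. Discard the unit vectors normal to them. For a remaining $v$, and each of the countably many $z$ with $M(zv)=0$, the analytic function $\beta\mapsto M(zv+i\beta)$ on $v^\perp$ is not identically zero. Its zero set is null, and so contains $H^\perp$ only for a null set of $H\ni v$. For all other $z$ take $\beta=0$. This proves the claim. From now on, $H$ is a subspace for which it holds.

*Step 2. Proof of (i).* Let an equivariant $T$ have positive efficiency. By Theorem 1, $U$ is independent of $W$, and so of $Z-U$. Hence $M=M_UM_{Z-U}$, where both factors are entire moment generating functions on $\mathbf C^d$. Jensen's inequality for the second factor shows that $M_U$ has finite order.

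Since $M_U(zv+i\beta)=M_U(zv)$ for $\beta\in H^\perp$, (7) and (HM) show that $v\cdot U$ is Gaussian for almost every unit $v\in H$. Thus $U$ is Gaussian. Almost everywhere,
$$f(x+y)=F(x+g(y))\,f_W(y),\qquad x\in H,\ y\in H^\perp,$$
where $F$ is a Gaussian density and $f_W$ is the density of $W$.

Suppose that this happens for a non-null family of $H$. Their union is a non-null subset of $\mathbf R^d$, and in particular contains a basis. Up to null sets, $\{f>0\}$ is invariant under shifts along the basis vectors, so $f>0$ a.e. In this basis, $\log f$ is a polynomial of degree at most two in each coordinate separately. By interpolation and Fubini's theorem, it equals a polynomial a.e. The third derivative of this polynomial in the direction $v$ vanishes for a non-null set of $v$, hence for all $v$. So $Z$ is Gaussian, a contradiction.

*Step 3. Proof of (ii).* Now $U=Z_H$. By Step 1 and (HM), there are $\zeta\in H+iH$ and $\beta\in H^\perp$ with
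$$\mathbf Ee^{\zeta\cdot U}=0,\qquad\mathbf Ee^{\zeta\cdot U}e^{i\beta\cdot W}\ne0.$$
Therefore $M_A(\zeta)=\mathbf E[e^{\zeta\cdot U};W\in A]\ne0$ for some Borel set $A$. Choose $\theta$ with $|\theta|=1$ and $\theta M_A(\zeta)>0$. Let $a=|\operatorname{Re}\zeta|$, and take $b>2a$ so large that
$$(2-\eta)(b+1)<2b-2a.\tag{8}$$
On the ball $\{s\in H:|s|\le\ell\}$ put
$$\mu_\ell(ds)=e^{b|s|}ds,\qquad\sigma_\ell(ds)=\operatorname{Re}\big(\theta e^{-\zeta\cdot s}\big)ds.$$
Then $|\sigma_\ell|\le\mu_\ell$. The constants below do not depend on $\ell$.

As $\ell\to\infty$, $(\sigma_\ell*F_A)(u)$ tends to $\operatorname{Re}(\theta M_A(\zeta)e^{-\zeta\cdot u})$, which is positive near $u=0$. Also $(\mu_\ell*F_A)(u)\le Ce^{b|u|}$. By (4) and Fatou's lemma,
$$\liminf_{\ell\to\infty}J(\sigma_\ell,\mu_\ell)>0.\tag{9}$$

To bound $J_\Pi$, choose $R$ with $\mathbf P\{|U|\le R\}\ge1/2$. For $|u|\le\ell-R$ we have $(\mu_\ell*F)(u)\ge\frac12e^{b(|u|-R)}$. Since $\mathbf Ee^{\zeta\cdot U}=0$, only the truncation contributes to $\sigma_\ell*F$:
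$$|(\sigma_\ell*F)(u)|\le e^{a|u|}\,\mathbf E\big[e^{a|U|};\,|U|>\ell-|u|\big]\le Ce^{a|u|-b(\ell-|u|)}.$$
So in this region the integrand of $J_\Pi$ is at most $Ce^{(2a-b)\ell}$. By the Cauchy–Schwarz inequality, the region $|u|>\ell-R$ contributes at most
$$\int_{|s|\le\ell}e^{(2a-b)|s|}\,\mathbf P\{|U|>\ell-R-|s|\}\,ds\le C\int_{|s|\le\ell}e^{2a|s|-b\ell}\,ds.$$
Together, these bounds give
$$J_\Pi(\sigma_\ell,\mu_\ell)\le C\ell^ke^{(2a-b)\ell}.\tag{10}$$

It remains to normalize. Let $\kappa=\mu_\ell(H)=e^{b\ell+o(\ell)}$ and $m=\sigma_\ell(H)$, and put
$$\mu=\mu_\ell/\kappa,\qquad\sigma=(\sigma_\ell-m\mu)/(2\kappa).$$
Then $\mu$ is a probability, $|\sigma|\le\mu$, $\sigma(H)=0$, and for every $T$
$$J_T(\sigma,\mu)=\frac{J_T(\sigma_\ell,\mu_\ell)-m^2/\kappa}{4\kappa}.$$
The left side is nonnegative, so (10) gives $m^2/\kappa\to0$. Hence, by (9) and (10),
$$J(\sigma,\mu)\ge e^{-b\ell+o(\ell)},\qquad J_\Pi(\sigma,\mu)\le e^{-(2b-2a)\ell+o(\ell)}.$$
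By (3), the same bounds hold for a finitely supported pair on the same ball, that is, for an $H$-model. Take $\ell=(\log n)/(b+1)$. Then $nJ\to\infty$, and $n^{2-\eta}J_\Pi\to0$ by (8). Now apply (2). $\square$

## 5. Mixtures of elliptical distributions

Let $Z$ be elliptical. After an affine change of variables, $f(z)=h(|z|^2)$. The statistic $(X_H,|X-X_H|)$ of Radavičius (2001) is then sufficient in every $H$-model, so its efficiency is 1. All subspaces of dimension $k$ are equivalent under rotations, so Theorems 2 and 3 hold for every $H$. The next theorem shows that the last coordinate of this statistic is indispensable in a stronger sense.

**Theorem 4.** *Let $Z$ be a non-Gaussian elliptical vector with a density, and let $H$ be any subspace with $1\le\dim H<d$.*

*(i) Every equivariant statistic has efficiency zero.*

*(ii) If $Z$ is not light-tailed (e.g., it has a Student or a Laplace distribution), then every linear statistic of rank less than $d$ has efficiency zero.*

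*Proof.* A linear statistic of rank less than $d$ is a function of the orthogonal projection onto a hyperplane. So in both parts it suffices to consider
$$T(x+y)=x+g(y),\qquad x\in V,\ y\in V^\perp,$$
with a proper subspace $V$ and a Borel map $g:V^\perp\to V$. Suppose that $\operatorname{eff}_H(T)>0$, and let $R$ be given by Lemma 2. We show that $Z$ is light-tailed.

Put
$$G(r)=\int_r^\infty h(t^2)\,dt,\qquad K(a,b)=\int_a^\infty h(u^2+b^2)\,du.$$
The function $G$ is finite for $r>0$. The substitution $t^2=u^2+b^2$ gives
$$K(a,b)\ge G\big(\sqrt{a^2+b^2}\big)\quad(a\ge0),\qquad K(a,b)\le\sqrt2\,G(a)\quad(a\ge b\ge0).$$
Fix a unit vector $v\in H$, and let $\rho$ be length measure on $\{sv:|s|>r\}$. For $w\perp v$,
$$(\rho*f)(tv+w)=K(r-t,|w|)+K(r+t,|w|).$$
Consequently, for large $r$,
$$(\rho*f)(z)\le3G(r-R)\quad(|z|\le R),\qquad(\rho*f)(z)\ge G(r+1)\quad(|z|\le\sqrt r).$$
For $u\in V$ with $|u|\le R$, the second bound gives
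$$\rho^T(u)=\int_{V^\perp}(\rho*f)(u-g(y)+y)\,dy\ge\omega(r)\,G(r+1),$$
where $\omega(r)$ is the volume of $\{y\in V^\perp:R+|g(y)|+|y|\le\sqrt r\}$. Lemma 2 now yields
$$\omega(r)\,G(r+1)\le C\,G(r-R).$$
Since $\omega(r)\to\infty$, the function $G$ decays faster than every exponential. So $Z$ is light-tailed, which proves (ii).

In (i), Theorem 1 now shows that $U=Z_H+g(W)$ is independent of $W$. It is integrable by (5). By symmetry $\mathbf E(Z_H\mid W)=0$, so $g(W)$ is constant and $Z_H$ is independent of $W$. The characteristic function $\psi(|t|^2)$ of $Z$ then satisfies $\psi(a+b)=\psi(a)\psi(b)$ for $a,b\ge0$. Hence $Z$ is Gaussian, a contradiction. $\square$

The contaminated normal law shows that the results are sharp in three respects. The exponent 2 in Theorem 3 cannot be increased. When $k+1<d$, the rank $k$ in Theorem 2 cannot be replaced by $k+1$, and the tail condition in Theorem 4(ii) cannot be dropped.

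**Theorem 5.** *Let $Z\sim(1-\varepsilon)N(0,I_d)+\varepsilon N(0,\tau I_d)$, where $0<\varepsilon<1/2$ and $\tau>1$.*

*(i) In every $H$-model, Fisher's projection satisfies $J_\Pi\ge(1-2\varepsilon)^2J^2$. Hence, for any sequence of $H$-models, $r_n\to0$ implies $r_{n^2}(\Pi)\to0$.*

*(ii) If $V\supset H$ and $\dim V=k+1$, then the statistic $X_V$ has positive efficiency.*

*Proof.* Let $\varphi_t$ denote the density of $N(0,tI)$ in any dimension. On $H$ put $g_t=\sigma*\varphi_t$ and $w_t=\mu*\varphi_t$.

(i) Since $g_\tau=g_1*\varphi_{\tau-1}$, we have $\|g_\tau\|_1\le\|g_1\|_1$. Therefore
$$J\le\|\sigma*f\|_1\le\|g_1\|_1,\qquad\sqrt{J_\Pi}\ge\|(1-\varepsilon)g_1+\varepsilon g_\tau\|_1\ge(1-2\varepsilon)\|g_1\|_1.$$
The assertion about errors follows from (2).

(ii) If $X_H$ and $j\ge1$ orthonormal coordinates of $X-X_H$ are retained, then $J_T$ equals
$$\int_H\int_{\mathbf R^j}\frac{\big((1-\varepsilon)g_1(x)\varphi_1(y)+\varepsilon g_\tau(x)\varphi_\tau(y)\big)^2}{(1-\varepsilon)w_1(x)\varphi_1(y)+\varepsilon w_\tau(x)\varphi_\tau(y)}\,dy\,dx.$$
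Since $\varphi_1\le C\varphi_\tau$, the denominator lies between two positive multiples of $w_\tau(x)\varphi_\tau(y)$. The functions $\varphi_1,\varphi_\tau$ are linearly independent elements of $L^2(dy/\varphi_\tau)$. So, up to factors that do not depend on the model, the integral equals
$$\int_H\frac{g_1^2+g_\tau^2}{w_\tau}.$$
Comparing $j=1$ with $j=d-k$ and using (1) completes the proof. $\square$

## References

[1] D. Belomestny, A. Goldenshluger, Density deconvolution under general assumptions on the distribution of measurement errors, arXiv:1907.11024 (2019).

[2] P. Belzig, L. Gao, G. Smith, P. Wu, Reverse-type data processing inequality, arXiv:2411.19890 (2024).

[3] E. Bura, L. Forzani, Sufficient reductions in regressions with elliptically contoured inverse predictors, *J. Amer. Statist. Assoc.*, **110**, 420–434 (2015).

[4] W. Eberl Jr., Invariantly sufficient equivariant statistics and characterizations of normality in translation classes, *Ann. Statist.*, **11**, 330–336 (1983).

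[5] A.M. Kagan, Yu.V. Linnik, C.R. Rao, *Characterization Problems in Mathematical Statistics*, Wiley, New York (1973).

[6] E. Lukacs, *Characteristic Functions*, 2nd ed., Griffin, London (1970).

[7] A. Makur, Y. Polyanskiy, Comparison of channels: criteria for domination by a symmetric channel, *IEEE Trans. Inform. Theory*, **64**, 5704–5725 (2018).

[8] M. Radavičius, Discriminant space for mixtures of elliptical distributions in classification problem, *Liet. matem. rink.*, **41**, spec. nr., 463–468 (2001).

[9] R. Rudzkis, M. Radavičius, Characterization and statistical estimation of a discriminant space for Gaussian mixtures, *Acta Applicandae Mathematicae*, **58**, 279–290 (1999).

## Summary

Populations are taken to be finite location mixtures of one noise density, with centres in a $k$-dimensional subspace of $\mathbf R^d$, $1\le k<d$. It is proved that, unless the noise is Gaussian, for almost every such subspace no linear statistic of rank at most $k$ keeps a fixed positive fraction of the information for all pairs of populations. If, in addition, $\mathbf E\exp(|Z|^{1+\delta})<\infty$ for the noise $Z$ and some $\delta>0$, then for almost every subspace Fisher's projection can nearly square the required sample size. The exponent 2 cannot be improved.
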